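\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\searn}{\textsc{Searn}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Search Preserve Separability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the classification problems that \searn\ derives from an
easy structured problem are themselves easy. Suppose that a global linear
model separates the data with a large margin. Can one design a search
space, and features for it, in which the search decisions are also
separated with a large margin? For models decoded by dynamic programming,
one can. For graph cuts and bipartite matchings, which global methods learn
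in polynomial time, one cannot. With \emph{any} search procedure and
\emph{any} kernel, an inverse polynomial margin requires $2^{\Omega(n)}$
search steps for cuts on $n$ variables and $2^{\Omega(\sqrt n/\log n)}$
steps for $n\times n$ matchings. For general pairwise models with four
labels, quasi-polynomial depth and inverse margin are attainable exactly
when the treewidth is polylogarithmic. All the lower bounds are
unconditional.
\end{abstract}

\section{Introduction}

A reduction replaces one learning problem by another. It is sound if solving
the new problem solves the old one. To be useful, it must also produce a
problem that the available learner can solve.

The \searn\ algorithm of Daum\'e, Langford and Marcu \cite{searn} reduces
structured prediction to classifying the steps of a search, and its authors
prove it sound. They aim to escape the restriction to bounded treewidth, and
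they argue that \searn\ is more general than max-margin Markov networks.
Making the classification problems easy is left to the designer, who has
great freedom. Features may inspect the whole input and history. The search
space may be abstract, so that beam search or backtracking counts as greedy
search. For matchings, they expect hill-climbing to make classification
simpler.

We ask whether this freedom is enough. The base learners in \cite{searn} are
perceptrons, logistic regression and support vector machines, all linear in
some feature space. The basic test is therefore whether a structured problem
that is separable with a large margin can be turned into a classification
problem that is separable with a large margin. The answer depends on the
structure:

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Structure} & \textbf{Depth for inverse polynomial margin}\\
\hline
Dynamic program & at most its number of max gates\\
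Spanning trees, matroid bases & polynomial\\
Graph cuts on $n$ variables & $2^{\Theta(n)}$\\
$n\times n$ bipartite matchings & $2^{\Omega(\sqrt n/\log n)}$\\
Planar pairwise models, four labels & polynomial iff treewidth is $O(\log n)$\\
\hline
\end{tabular}
\end{center}

Cuts and matchings are the standard examples of unbounded treewidth for
which max-margin learning is tractable \cite{amn,taskar}. On these very
examples, the reduction cannot preserve a polynomial margin at polynomial
depth.

The sections are as follows.
\begin{enumerate}
\item Introduction.
\item Core Definitions.
\item Separable Search Spaces.
\item Theoretical Analysis.
\item Comparison to Earlier Work.
\item Results for Cuts, Graphs and Matchings.
\item Discussion and Conclusions.
\end{enumerate}

\section{Core Definitions}

A \emph{structure} consists of a finite set $E$ of parts, a family $\cY$ of
subsets of $E$ called outputs, and a set $E_+\subseteq E$ of parts whose
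scores must be nonnegative. For $v\in\mathbb R^E$ we write
$v(y)=\sum_{e\in y}v_e$. Three structures recur.

\begin{description}
\item[Cuts.] The parts are the elements and the pairs of $[n]$, and $E_+$ is
the set of pairs. Each $c\subseteq[n]$ gives an output, consisting of the
elements and pairs inside $c$. These are the binary associative Markov
networks, and a minimum cut maximizes the score.
\item[Pairwise models on a graph $G$.] The outputs are the labelings of the
vertices by four labels. A part is a vertex with a label or an edge with a
pair of labels, and $E_+=\emptyset$.
\item[Matchings.] The parts are the edges of $K_{n,n}$, the outputs are its
perfect matchings, and $E_+=\emptyset$.
\end{description}

\begin{definition}[Linear problem]
In the problem of \emph{size} $D$, an input $x$ is any assignment of vectors
$\psi(x,e)\in\mathbb R^D$ to the parts such that
$\Phi(x,y)=\sum_{e\in y}\psi(x,e)$ has norm at most $1$ for all $y\in\cY$. A
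weight vector $w$ with $\|w\|\le1$ gives part $e$ the score
$\ip w{\psi(x,e)}$. The input is \emph{clean} for $w$ if the scores are
nonnegative on $E_+$ and one output, the \emph{true output}, outscores every
other by at least $1/D$.
\end{definition}

\begin{definition}[Search space]
A \emph{search space} of depth $T$ assigns to each input $x$ a binary tree
of depth at most $T$. Each internal state $s$ has children $s_+$ and $s_-$,
and a feature vector $\phi(x,s)$ in the unit ball of a fixed real Hilbert
space. Each leaf is labeled by an output or by a failure symbol $\bot$.
Every output labels at least one leaf.
\end{definition}

No computational restriction is placed on the trees, their labels or their
features. Say that $y$ is \emph{reachable} from $s$ if it labels a leaf of
the subtree at $s$. A state is \emph{decisive} for $y$ if $y$ is reachable
from exactly one child, and then $\sigma(s,y)\in\{-1,+1\}$ denotes that
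child.

\begin{definition}[Separability]\label{def:sep}
A search space is \emph{$\gamma$-separable}, where $0<\gamma\le1$, if for
every $w$ there is a $\theta$ with $\|\theta\|\le1$ such that
\[
\sigma(s,y)\,\ip\theta{\phi(x,s)}\ge\gamma
\]
whenever $x$ is clean for $w$, its true output is $y$, and $s$ is decisive
for $y$.
\end{definition}

The search space is fixed before $w$, but $\theta$ may depend on $w$ in any
way. The definition covers the usual ways of training a search.

\begin{description}
\item[The first iteration of \searn.] Take any nonnegative loss that
vanishes exactly at the true output, and let the optimal initial policy
break ties at random. It visits every decisive state with positive
probability, and these are exactly the visited states at which the two
actions have different costs. Definition~\ref{def:sep} says that this first
classification problem is separable for every distribution on clean inputs.

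\item[Later iterations.] Under 0/1 loss, with costs computed from the
initial policy, the two costs differ only at decisive states.
Definition~\ref{def:sep} then gives separability whichever policy generates
the states.

\item[Other supervision.] A designer may approve only some of the paths to
each output, for instance a single canonical derivation. Relabel the
unapproved leaves by $\bot$. The lower bounds therefore apply to any such
rule that depends only on the input and the true output.

\item[More than two actions.] A $K$-way choice learned by the all-pairs
reduction can be written as a knockout of $K-1$ comparisons. A decisive
comparison then sets an action that keeps the true output reachable against
one that does not. The depth grows by a factor of $K-1$.
\end{description}

\section{Separable Search Spaces}

A \emph{dynamic program} for $\cY$ is a circuit whose gates produce families
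of sets of parts. An input gate produces $\{\{e\}\}$ or $\{\emptyset\}$. A
max gate produces the union of its two input families. A sum gate produces
all sets $a\cup a'$ with $a$ from its first input and $a'$ from its second,
and such sets are required to be disjoint. Every gate feeds into the output
gate, which produces $\cY$. Viterbi decoding and variable elimination are
examples.

\begin{theorem}\label{thm:upper}
There is a $1/(2D)$-separable search space, with $\theta=w$,
\begin{enumerate}
\item[(a)] of depth $T$, if $\cY$ has a dynamic program with $T$ max gates;
\item[(b)] of depth $\binom{|E|}2$, if $\cY$ is the set of bases of a
matroid on $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Visit the max gates in topological order, and let each action select one
input of the current gate. Each gate then holds a single set, and the set at
the output gate labels the leaf. By disjointness, a gate that can produce a
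nonempty set occurs at most once in any derivation. Hence every output
labels a leaf.

At a state that chooses between sets $a_+$ and $a_-$, put
$\phi=(\Phi(x,a_+)-\Phi(x,a_-))/2$. The two sets extend to outputs by the
same additional parts, so $\|\phi\|\le1$. Suppose that the state is decisive
for the true output $y$. Take a leaf labeled $y$ below it and reverse this
one selection, keeping all the others. The new leaf has a label $y'\ne y$,
obtained by replacing one of $a_+,a_-$ with the other. Thus
\[
\sigma\ip w\phi=\tfrac12\ip w{\Phi(x,y)-\Phi(x,y')}\ge 1/(2D).
\]

(b) For each pair $e,f$ in turn, let the action declare a winner, with $+$
meaning $e$. Put $\phi=(\psi(x,e)-\psi(x,f))/2$ if some two bases differ by
exchanging $e$ and $f$, and $\phi=0$ otherwise. Call a basis $y$
\emph{beaten} if some $f\notin y$ has won against some $e\in y$ for which
$y-e+f$ is a basis.

By symmetric exchange \cite{brualdi}, distinct bases $y,y'$ have elements
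$e\in y\setminus y'$ and $f\in y'\setminus y$ such that $y-e+f$ and $y'-f+e$
are both bases. So at most one basis is unbeaten at a leaf. Label the leaf
by it, or by $\bot$ if there is none. A basis is reachable exactly while it
is unbeaten. A decisive state for $y$ therefore tests an exchange available
to $y$, and the same margin calculation applies.
\end{proof}

Dynamic programs for spanning trees on $n$ vertices need $2^{\Omega(\sqrt n)}$
gates \cite{jukna}. Thus a lower bound on dynamic programs does not by itself
give a lower bound on separable search.

\section{Theoretical Analysis}

A shallow search must at some point choose between two large sets of
outputs. The main theorem gives a combinatorial condition under which no
kernel can make that choice with a large margin.

\begin{definition}[Switch]
Outputs $y_1,\dots,y_{2m}$ form a \emph{switch} of weight at most $N$ if
there are sets $Q_1,\dots,Q_{2m}\subseteq E\setminus E_+$ and a vector
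$g\in\mathbb Z^E$, nonnegative on $E_+$ and with $\|g\|_1\le N$, satisfying
the following. For each $j$, the output $y_j$ is the unique maximizer of $g$
among the outputs that avoid every $Q_i$ with $i\ne j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $m,T\ge1$ and $N\ge\max\{4,2m,|E|\}$ be integers, and let
$R\subseteq\cY$ have at least two members. Suppose that for all
$A,B\subseteq R$ of size at least $|R|/(2T)$ there is a switch of weight at
most $N$ with $y_1,\dots,y_m\in A$ and $y_{m+1},\dots,y_{2m}\in B$. If
$D\ge N^{31}$, then every $\gamma$-separable search space of depth $T$ has
\[
\gamma\le 3N^{-m}.
\]
Moreover, for every search space of depth $T$ there are a weight vector $w$,
a distribution on inputs clean for $w$, and a deterministic tie-breaking
rule for the initial policy with the following property. The expected hinge
loss of every $\theta$, summed over the decisive states on the policy's
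path, is at least $1-3N^{-m}\|\theta\|$.
\end{theorem}

Under 0/1 structured loss, the summed hinge loss is the usual convex bound
on the probability of failure. The second statement makes this bound
essentially vacuous unless $\|\theta\|=\Omega(N^m)$. The required size $D$
is a fixed polynomial in $N$, however large $m$ is. We have not optimized
its exponent.

Three lemmas prepare the proof. Write $R(s)$ for the members of $R$
reachable from $s$. The tie-breaking rule prefers the child with the larger
such set, and $s_+$ if the sizes are equal.

\begin{lemma}[Bottleneck]\label{lem:bottleneck}
For every input there are a state $s$ and sets $A,B\subseteq R$ of size at
least $|R|/(2T)$ such that $s$ is decisive with sign $+1$ for all $y\in A$
and with sign $-1$ for all $y\in B$. The initial policy visits $s$ whenever
the true output is in $A\cup B$.
\end{lemma}

\begin{proof}
Follow preferred children from the root. The number of reachable members of
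$R$ falls from $|R|$ to at most $1\le|R|/2$, so at some state $s$ it falls
by at least $|R|/(2T)$. The other child of $s$ loses at least as many. Take
$A=R(s)\setminus R(s_-)$ and $B=R(s)\setminus R(s_+)$. If the true output is
in $R(s)$, every preferred action before $s$ is optimal, so the initial
policy takes it.
\end{proof}

Call $u\in[0,1]^{2m}$ a \emph{setting for $j$} if $u_j=0$ and
$u_i\ge m^{-2}$ for all $i\ne j$.

\begin{lemma}[Matching Moments]\label{lem:moments}
There are random vectors $u^+$ and $u^-$ such that $u^+$ is always a setting
for some $j\le m$, $u^-$ is always a setting for some $j>m$, and
$\E P(u^+)=\E P(u^-)$ for every polynomial $P$ of total degree less than
$m$.
\end{lemma}

\begin{proof}
Consider the two lists
\[
U=\Big(\sin^2\frac{\pi i}m\Big)_{i=0}^{m-1},\qquad
U'=\Big(\sin^2\frac{\pi(i+1/2)}m\Big)_{i=0}^{m-1}.
\]
One entry of $U$ is zero. Every other entry of either list is at least
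$\sin^2(\pi/2m)\ge m^{-2}$. For $k<m$, the function $\sin^{2k}t$ is a
trigonometric polynomial of degree $k$ in $2t$, so its average over $m$
equally spaced values of $2t$ is its constant term. The two lists therefore
have equal power sums of every degree below $m$. By Newton's identities,
every symmetric polynomial of degree below $m$ agrees on them. Hence
uniformly shuffled copies of $U$ and $U'$ have the same moments of degree
below $m$.

Let $u^+$ be a shuffled $U$ followed by an independently shuffled $U'$.
Define $u^-$ in the same way with the lists exchanged.
\end{proof}

\begin{lemma}[Low Degree]\label{lem:degree}
Divide $d=M^2N^2$ coordinates into $M$ groups of size $MN^2$, and let
$\theta$ map $\{-1,1\}^d$ into the unit ball of a Hilbert space. There is a
set $V$, containing one coordinate from each group, with the following
property. Let $z$ have independent coordinates, with means $\mu_i$ on $V$
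and $0$ elsewhere. For every $\phi$ with $\|\phi\|\le1$ there is a
polynomial $P$ of degree less than $m$ such that
\[
\big|\E\ip{\theta(z)}\phi-P(\mu)\big|\le2N^{-m}
\qquad\text{for all }\mu\in[-1,1]^V.
\]
\end{lemma}

\begin{proof}
Expand $\theta(z)=\sum_S\hat\theta(S)\prod_{i\in S}z_i$. Parseval's identity
gives $\sum_S\|\hat\theta(S)\|^2\le1$. A uniformly random $V$ contains a
given $k$-set with probability at most $(MN^2)^{-k}$. By the
Cauchy--Schwarz and Jensen inequalities,
\[
\E_V\sum_{S\subseteq V,\,|S|=k}\|\hat\theta(S)\|
\le\binom Mk^{1/2}(MN^2)^{-k/2}\le N^{-k}.
\]
So some $V$ has $\sum_{S\subseteq V,\,|S|\ge m}\|\hat\theta(S)\|\le2N^{-m}$.
For this $V$,
\[
\E\ip{\theta(z)}\phi=\sum_{S\subseteq V}\ip{\hat\theta(S)}\phi\prod_{i\in S}\mu_i .
\]
Let $P$ consist of the terms with $|S|<m$.
\end{proof}

The set $V$ is chosen before $\phi$. This matters because the search tree,
and hence its bottleneck, will depend on $V$.

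\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Inputs and weights.} Put $L=8N^{12}$ and $M=|E|L$, and give each part
$L$ of the groups in Lemma~\ref{lem:degree}. Then
$d\le64N^{28}\le N^{31}\le D$, and we pad vectors with zeros. Each set $V$
defines an input $x_V$: the vector $\psi(x_V,e)$ is $M^{-1/2}$ times the
indicator of the $L$ coordinates of $V$ that belong to $e$. Thus
$\|\Phi(x_V,y)\|\le1$.

For $z\in\{-1,1\}^d$, let $\omega_i=(1+z_i)/2$ if coordinate $i$ belongs to
a part in $E_+$, and $\omega_i=z_i$ otherwise. Put $w(z)=\omega/\sqrt d$. On
input $x_V$, part $e$ has score $L\bar\omega_e/\sqrt{Md}$, where
$\bar\omega_e$ is the average of $\omega$ over its $L$ selected coordinates.
The scores on $E_+$ are nonnegative.

\emph{Classifiers.} Let $Z(z)$ be the finite set of vectors
$\sigma\phi(x_V,s)$, where $x_V$ is clean for $w(z)$ and $s$ is a decisive
state on the initial policy's path. Define
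\[
\gamma_*=\min\Big\{1,\ \min_z\operatorname{dist}\big(0,\operatorname{conv}Z(z)\big)\Big\},
\]
where the distance to the empty set is infinite. For each $z$ there is a
$\theta(z)$ in the unit ball with $\ip{\theta(z)}\xi\ge\gamma_*$ for all
$\xi\in Z(z)$. Indeed, normalize the point of the convex hull nearest to
$0$, or take $0$ if $\gamma_*=0$ or $Z(z)$ is empty. We show that
$\gamma_*\le3N^{-m}$.

Apply Lemma~\ref{lem:degree} to $\theta$ to obtain $V$. Apply
Lemma~\ref{lem:bottleneck} to $x_V$ to obtain $s$, $A$ and $B$, and take a
switch $y_1,\dots,y_{2m}$ as in the hypothesis.

\emph{Operating the switch.} For $u\in[0,1]^{2m}$ define
\[
v(u)=g-m^2(N+1)\sum_{i=1}^{2m}u_i\mathbf 1_{Q_i}.
\]
Suppose that $u$ is a setting for $j$. An output avoiding all $Q_i$ with
$i\ne j$ keeps its score under $g$. Every other output is penalized by at
least $N+1$, while any two scores under $g$ differ by at most $N$. Hence
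$y_j$ outscores all other outputs under $v(u)$ by at least $1$.

We have $\|v(u)\|_\infty\le N+2m^3(N+1)\le N^4$, and $v(u)\ge0$ on $E_+$. We
can therefore draw $z$ as in Lemma~\ref{lem:degree}, with means affine in
$u$, so that each selected $\omega_i$ of part $e$ has mean $v_e(u)/N^4$. By
Hoeffding's inequality, except with probability $\rho=2Ne^{-N^2}$,
\[
|N^4\bar\omega_e-v_e(u)|\le 1/(2N)\qquad\text{for all }e\in E.
\]
On this event $y_j$ wins by at least $1/2$ under the scores
$N^4\bar\omega$. Under $w(z)$ it then wins by at least
$L/(2N^4\sqrt{Md})\ge1/d$. So $x_V$ is clean for $w(z)$, with true output
$y_j$.

\emph{Comparing the two sides.} Put $F(u)=\E\ip{\theta(z)}{\phi(x_V,s)}$. By
Lemma~\ref{lem:bottleneck}, $F(u)\ge\gamma_*-2\rho$ on settings for
$j\le m$, and $F(u)\le-\gamma_*+2\rho$ on settings for $j>m$. By
Lemma~\ref{lem:degree}, $F$ is within $2N^{-m}$ of a polynomial in $u$ of
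degree less than $m$. Lemma~\ref{lem:moments} now gives
\[
2\gamma_*-4\rho\le\E F(u^+)-\E F(u^-)\le4N^{-m}.
\]
Since $N\ge4$ and $m\le N/2$, we have $2\rho\le N^{-m}$. Thus
$\gamma_*\le3N^{-m}<1$.

Consequently, for some $z$, a convex combination $\bar\xi$ of the signed
examples in $Z(z)$ has norm at most $3N^{-m}$. No vector in the unit ball
separates these examples with a larger margin. Finally, regard the
coefficients of $\bar\xi$ as a distribution on pairs of an input and a
state, and draw the input from its marginal. The expected summed hinge loss
of $\theta$ is at least its average hinge loss under these coefficients,
which is at least $1-\ip\theta{\bar\xi}$.
\end{proof}

\section{Comparison to Earlier Work}

\subsection{Learning with Search}

The guarantees of \searn\ and its successors \cite{dagger,lols} are stated
in terms of the loss or regret on the derived problems. Convergence theorems
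for perceptrons with inexact search assume a margin on search states
\cite{laso,xu,huang}. Our question is whether a designer can always supply
such a margin.

The closest work in learning is that of Kulesza and Pereira \cite{kulesza}.
They show that separable data can cease to be learnable under particular
approximate inference algorithms. Our bounds hold for every search space and
every feature map.

\subsection{Local and Global Models}

Andor et al.\ \cite{andor} separate local from global models when the local
model has limited lookahead. Lin et al.\ \cite{lin} do so under a complexity
assumption, using hardness of inference. Here lookahead and computation are
unlimited, and inference for cuts and matchings is easy.

The obstacle is also not the expressive power of linear decisions. For every
$\cY$, the best output can be found by $\tilde O(|E|^2)$ comparisons between
outputs \cite{comparison}. Malach \cite{malach} shows that linear next-token
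predictors can learn any efficiently computable function from suitable
intermediate steps. Those steps may depend on the target function. Our
results concern steps supervised from the input and true output alone.

\subsection{Lower Bound Techniques}

Lemma~\ref{lem:bottleneck} is an elimination argument of the kind used in
Bondarenko's theory of direct-type algorithms; see \cite{maksimenko}. That
theory bounds certain trees, whose tests are linear in the part scores, by
the number of pairwise adjacent outputs. It does not treat new feature maps,
and large adjacent families are not available here. In our cut structure,
two sets can be the only maximizers only if they are nested. For matchings,
the families constructed in \cite{birkhoff} have quadratic size.

Margin lower bounds over all kernels are known for fixed concept classes
\cite{bendavid}. Here the designer chooses the classification problem as
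well, separately for each input. Selecting hidden coordinates to force low
degree, as in Lemma~\ref{lem:degree}, follows Krause and Pudl\'ak
\cite{krause} and Sherstov \cite{sherstov}. Lemma~\ref{lem:moments} combines
classical Chebyshev quadrature with symmetrization \cite{minsky}. The next
section uses the idea of cover-free families \cite{kautz}, and the standard
passage to a spread subfamily from the theory of sunflowers \cite{alwz}.

\section{Results for Cuts, Graphs and Matchings}

We now construct switches for the three structures.

\begin{theorem}\label{thm:apps}
There are absolute constants $c_0,C_0>0$ such that, for all sufficiently
large $n$ and all $D\ge n^{C_0}$, every $\gamma$-separable search space of
depth $T$ satisfies
\[
\ln(nT)\,\ln(n/\gamma)\ \ge\
\begin{cases}
c_0\,n\ln n&\text{for cuts on $n$ variables,}\\
c_0\,k\ln n&\text{for pairwise models on $G$,}\\
c_0\sqrt n&\text{for matchings in $K_{n,n}$.}
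\end{cases}
\]
Here $G$ is any $n$-vertex graph with a $k\times k$ grid minor.
\end{theorem}

For inverse polynomial $\gamma$, this gives the lower bounds in the
introduction. The bound for cuts is then optimal up to the constant in the
exponent, since Theorem~\ref{thm:upper} applies to the dynamic program that
lists all $2^n$ outputs. For arbitrary $\gamma$, the ratio $T/\gamma$ is
$\exp(\Omega(\sqrt{n\log n}))$ for cuts and $\exp(\Omega(n^{1/4}))$ for
matchings.

Throughout the proof, $m$ is the least positive integer with
$3n^{-2m}<\gamma$. By minimality,
\begin{equation}\label{eq:m}
m\ln n\le2\ln(n/\gamma).
\end{equation}
We take $N=n^2$ or $N=n^4$, so $C_0=124$ suffices. In each case
$3N^{-m}<\gamma$, and the hypothesis of Theorem~\ref{thm:main} must fail.

\subsection{Graph Cuts}

A \emph{transversal} of disjoint blocks is a set consisting of one element
from each block.

\begin{lemma}[Cut Switches]\label{lem:cuts}
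Consider cuts on $k\ge4m$ variables. Let $\ell=\lfloor k/(4m)\rfloor$, and
let $R$ be the transversals of $\ell$ disjoint blocks of size $4m$. If
$T\le2^\ell/(4m)$, then any $A,B\subseteq R$ of size at least $|R|/(2T)$
contain a switch as in Theorem~\ref{thm:main}. It has weight at most $2k$,
and each $Q_j$ is a single variable.
\end{lemma}

\begin{proof}
Draw $c_1,\dots,c_m$ from $A$ and $c_{m+1},\dots,c_{2m}$ from $B$,
independently and uniformly. The union of $2m-1$ transversals contains at
most $(2m-1)^\ell<2^{-\ell}|R|$ transversals. So $c_j$ lies in the union of
the others with probability less than $2T2^{-\ell}\le1/(2m)$. For some draw,
therefore, each $c_j$ has an element $p_j$ that belongs to no other $c_i$.

Put $Q_j=\{p_j\}$ and
\[
g(c)=2\sum_{j=1}^{2m}\mathbf 1[p_j\in c]\,|c\cap c_j|-|c|.
\]
This is an integer score on elements and pairs. Its pair coefficients are
nonnegative, and $\|g\|_1\le4m\ell+k\le2k$. Suppose that $c$ avoids all
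$p_i$ with $i\ne j$. If $p_j\notin c$, then $g(c)\le0$. Otherwise
$g(c)=|c\cap c_j|-|c\setminus c_j|$. The unique maximizer is thus $c_j$,
with value $\ell\ge1$.
\end{proof}

Take $k=n$ and $N=n^2$. By Theorem~\ref{thm:main}, either $4m>k$ or
$T>2^\ell/(4m)$. In both cases
\begin{equation}\label{eq:k}
k\le4m\big(1+\log_2(nT)\big).
\end{equation}
Together with \eqref{eq:m}, this proves the first case of
Theorem~\ref{thm:apps}.

The argument also tolerates wrong labels. Suppose that a leaf counts as
correct whenever it is within Hamming distance $\ell/2$ of the true output,
and define reachability accordingly. Two members of $R$ for which the same
leaf is correct agree in at least $\ell/2$ blocks. By Markov's inequality, a
leaf is then correct for at most half of $R$, which is all that
Lemma~\ref{lem:bottleneck} uses. At inverse polynomial margin, the depth
remains exponential even if a sufficiently small constant fraction of errors
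is forgiven.

\subsection{Pairwise Models and Treewidth}

Let $G$ have a $k\times k$ grid minor with connected branch sets $G_{ij}$,
and choose a vertex $r_{ij}$ in each. If $4m>k$, then \eqref{eq:k} is
immediate, so assume $4m\le k$. Regard the four labels as pairs of bits.
Encode $c\subseteq[k]$ by giving all of $G_{ij}$ the label
$(\mathbf 1[i\in c],\mathbf 1[j\in c])$, and all remaining vertices the
label $(0,0)$.

The encodings are exactly the labelings that obey four kinds of constraints:
\begin{enumerate}
\item Labels agree along edges inside a branch set.
\item First bits agree along a chosen edge between $G_{ij}$ and $G_{i,j+1}$,
and second bits agree along a chosen edge between $G_{ij}$ and $G_{i+1,j}$.
\item The two bits of $r_{ii}$ agree.
\item Vertices outside the branch sets have label $(0,0)$.
\end{enumerate}
The number of violated constraints is a score with 0/1 coefficients on the
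parts.

Take a switch from Lemma~\ref{lem:cuts}. Move the coefficient of element $i$
to the part $(r_{ii},(1,1))$, and that of the pair $i<j$ to
$(r_{ij},(1,1))$. Move the sets $Q_j$ in the same way. Then subtract $2k+1$
for each violated constraint. Every labeling with a violation now scores
below every encoding, so the encoded outputs form a switch. Since
$|E|\le8n^2$ and $n\ge k^2\ge16$, its weight is at most
$2k+8(2k+1)n^2\le n^4$. Theorem~\ref{thm:main} with $N=n^4$ yields
\eqref{eq:k}, proving the second case.

\begin{corollary}
Consider pairwise models on a sequence of $n$-vertex graphs, with
$D=n^{C_0}$. Search spaces with $T/\gamma\le\exp((\log n)^{O(1)})$ exist if
and only if the treewidth is $(\log n)^{O(1)}$. For planar graphs, search
spaces with $T/\gamma\le n^{O(1)}$ exist if and only if the treewidth is
$O(\log n)$.
\end{corollary}

\begin{proof}
At treewidth $t$, variable elimination uses $O(n4^{t+1})$ max gates, so
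Theorem~\ref{thm:upper} gives sufficiency. A graph of treewidth $t$ has a
grid minor of side $\Omega(t^\delta)$ for an absolute $\delta>0$
\cite{chekuri}, and of side $\Omega(t)$ if it is planar \cite{rst}.
Theorem~\ref{thm:apps} then gives necessity.
\end{proof}

\subsection{Bipartite Matchings}

Two matchings usually differ along several alternating cycles, and a search
can decide each cycle separately. We build a family in which each such cycle
passes through a point that is changed by adding any new element to the
index set.

\subsubsection{A Family of Matchings}

Fix $r\ge3$. For each pair $a<b$ in $[r]$, create a \emph{crossing} with
four points, called $1,2,3,4$. Arrange the $r-1$ crossings that involve $a$
in a cycle, the \emph{track} of $a$. Between consecutive crossings on each
track, put one new point, a \emph{spacer}. There are $3r(r-1)$ points in
all.

At the crossing of $a<b$, let $\alpha,\alpha'$ be the spacers before and
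after it on track $a$, and let $\beta,\beta'$ be those on track $b$. For
$c\subseteq[r]$, the map $y(c)$ sends points to the following images.
\[
\begin{array}{c|cccccc}
c\cap\{a,b\}&\alpha&\beta&1&2&3&4\\\hline
\emptyset&\alpha&\beta&1&2&3&4\\
\{a\}&1&\beta&2&3&4&\alpha'\\
\{b\}&\alpha&2&3&4&\beta'&1\\
\{a,b\}&3&2&4&\beta'&1&\alpha'
\end{array}
\]
Each row contains each of $1,2,3,4$ once. A spacer on track $a$ is its own
image if $a\notin c$, and is the image of one point of the preceding
crossing if $a\in c$. Thus $y(c)$ is a permutation, and it determines $c$.
We pad it with fixed points to size $n$, and regard it as a perfect matching
from points $i$ to their copies $\bar i$.

\begin{lemma}[Tracks]\label{lem:tracks}
Let $K,K'\subseteq[r]$.
\begin{enumerate}
\item[(a)] If $P\subseteq[r]\setminus K$, then no edge of
$y(K\cup P)\setminus y(K)$ lies in any $y(c)$ with $c\cap P=\emptyset$.
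\item[(b)] For every cycle of the graph $y(K)\cup y(K')$ there is an
$a\in K\triangle K'$ with the following property. For every
$p\in[r]\setminus(K\cup K')$, the cycle contains point $1$ of the crossing
of $a$ and $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Four entries are repeated within a column: $\alpha\to\alpha$,
$\beta\to\beta$, $\beta\to2$ and $4\to\alpha'$. They occur exactly when
$a\notin c$, $b\notin c$, $b\in c$ and $a\in c$, respectively. So for every
edge in the table, membership in $y(c)$ is a conjunction of conditions
$i\in c$ and $i\notin c$. A conjunction that holds for $K\cup P$ and fails
for $K$ requires some element of $P$ to be present.

(b) Common edges are isolated, so the cycles lie in the symmetric
difference. Leave aside the edges that fix spacers. The remaining symmetric
difference of each two rows consists of the following paths.
\[
\begin{array}{ll}
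\emptyset,\{a\}:&\alpha,\bar1,1,\bar2,2,\bar3,3,\bar4,4,\bar\alpha'\\
\emptyset,\{b\}:&\beta,\bar2,2,\bar4,4,\bar1,1,\bar3,3,\bar\beta'\\
\{b\},\{a,b\}:&\alpha,\bar3,1,\bar4,2,\bar\beta',3,\bar1,4,\bar\alpha'\\
\{a\},\{a,b\}:&\beta,\bar2,1,\bar4,3,\bar1,\alpha,\bar3,2,\bar\beta'\\
\emptyset,\{a,b\}:&\alpha,\bar3,3,\bar1,1,\bar4,4,\bar\alpha'
 \quad\text{and}\quad\beta,\bar2,2,\bar\beta'\\
\{a\},\{b\}:&\alpha,\bar1,4,\bar\alpha'
 \quad\text{and}\quad\beta,\bar2,1,\bar3,2,\bar4,3,\bar\beta'
\end{array}
\]
No cycle lies inside a crossing. Every path has both ends on the same track,
whose index is in $K\triangle K'$. On exactly those tracks, the edges fixing
the spacers belong to the symmetric difference and join consecutive paths.
Each cycle therefore follows one track $a$ through all its crossings. At the
crossing with $p\notin K\cup K'$, its path is one of the first two listed,
and both contain point $1$.
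\end{proof}

\subsubsection{Switches from Sunflowers}

A \emph{double sunflower} is a list of sets $c_j=K\cup P_j$ for $j\le m$ and
$c_j=K'\cup P_j$ for $m<j\le2m$. The petals $P_j$ must be nonempty, pairwise
disjoint, and disjoint from $K\cup K'$.

\begin{lemma}[Matching Switches]\label{lem:matchswitch}
For a double sunflower, $y(c_1),\dots,y(c_{2m})$ is a switch of weight at
most $n^2$.
\end{lemma}

\begin{proof}
Put $H=y(K)\cup y(K')$ and $Q_j=y(c_j)\setminus y(c_j\setminus P_j)$. By
Lemma~\ref{lem:tracks}(a), $Q_j$ is disjoint from $H$ and from $y(c_i)$ for
$i\ne j$. Let $g$ be $1$ on all the $Q_j$, $0$ on $H$, and $-1$ elsewhere.

A perfect matching $y$ that avoids every $Q_i$ with $i\ne j$ has score at
most $|Q_j|$. Equality holds exactly when $Q_j\subseteq y\subseteq Q_j\cup H$,
as it does for $y(c_j)$. If it held for another $y$, then $y\triangle y(c_j)$
would contain a cycle lying in $H$ and avoiding the endpoints of $Q_j$.

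Take $p\in P_j$. By Lemma~\ref{lem:tracks}(b), this cycle contains point $1$
of a crossing that involves $p$. The sets $c_j$ and $c_j\setminus P_j$
select different rows there, and the column of point $1$ has four distinct
entries. So that point is an endpoint of $Q_j$, a contradiction.
\end{proof}

It remains to find double sunflowers. A nonempty family is
\emph{$\kappa$-spread} if every set $S$ is contained in at most a
$\kappa^{-|S|}$ fraction of its members. We use the spread lemma of Alweiss,
Lovett, Wu and Zhang \cite{alwz}, as sharpened by Rao and Tao
\cite{rao,tao}; see also \cite{kupavskii}. It gives an absolute constant
$C_1\ge1$ with the following property. Let $0<\eta,\varepsilon\le1/2$, and
let a family of sets of size at most $\ell$ be $\kappa$-spread, with
$\kappa\ge C_1\eta^{-1}\ln(\ell/\varepsilon)$. Then a random set that
includes each element independently with probability $\eta$ contains a
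member of the family with probability at least $1-\varepsilon$.

\begin{lemma}[Double Sunflowers]\label{lem:sunflower}
Put $\lambda=2\lceil2C_1m\ln(4m\ell)\rceil$ and $q=4\lambda$. Let $A$ and $B$
be families of transversals of the same $\ell$ blocks of size $q$, each with
more than $2^{-\ell}q^\ell$ members. Then there is a double sunflower with
$c_1,\dots,c_m\in A$ and $c_{m+1},\dots,c_{2m}\in B$.
\end{lemma}

\begin{proof}
For sets $K,K'$, define
\[
A'=\{c\in A:c\cap(K\cup K')=K\},\qquad
B'=\{c\in B:c\cap(K\cup K')=K'\}.
\]
Choose $K,K'$ to maximize $\lambda^{|K|+|K'|}|A'||B'|$. The empty pair shows
that the maximum exceeds $\lambda^\ell q^\ell$. On the other hand,
$\lambda^{|K|}|A'|\le\lambda^{|K|}q^{\ell-|K|}\le q^\ell$, and likewise for
$K'$ and $B'$. So both $K$ and $K'$ have size less than $\ell$.

Let $S$ be disjoint from $K\cup K'$, and let $f$ be the fraction of $A'$
containing $S$. Some $S'\subseteq S$ equals $c\cap S$ for at least a
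$2^{-|S|}$ fraction of the sets $c\in B'$. Comparison with the pair
$K\cup S$, $K'\cup S'$ gives $\lambda^{|S|}f2^{-|S|}\le1$. Hence
$\{c\setminus K:c\in A'\}$ is $(\lambda/2)$-spread. By symmetry, so is
$\{c\setminus K':c\in B'\}$. The members of both families are nonempty and
avoid $K\cup K'$.

Color the elements independently and uniformly with $2m$ colors, and apply
the spread lemma with $\eta=1/(2m)$ and $\varepsilon=1/(4m)$. With
probability at least $1/2$, each of the first $m$ color classes contains a
member of the first family, and each remaining class contains a member of
the second. These members are the petals.
\end{proof}

To finish, put $\ell=\lfloor c_1\sqrt n/(m\ln n)\rfloor$ for a small absolute
constant $c_1>0$. If $\ell\ge1$, take
$r=q\ell=O(m\ell\ln(4m\ell))$, so that $3r^2\le n$. Let $R$ consist of the
$q^\ell$ matchings $y(c)$ with $c$ a transversal. If $T\le2^{\ell-2}$, then
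$|R|/(2T)>2^{-\ell}q^\ell$. Lemmas~\ref{lem:sunflower}
and~\ref{lem:matchswitch} would then verify the hypothesis of
Theorem~\ref{thm:main} with $N=n^2$. Therefore $\ell<2+\log_2T$, which also
holds when $\ell=0$. It follows that
\[
c_1\sqrt n\le(3+\log_2T)\,m\ln n .
\]
With \eqref{eq:m}, this proves the last case of Theorem~\ref{thm:apps}.
\qed

\section{Discussion and Conclusions}

Three conclusions follow.
\begin{itemize}
\item Search preserves the margin of a global linear model when decoding is
a dynamic program or an optimization over matroid bases.
\item For cuts and matchings, no search space and kernel achieve polynomial
depth and inverse polynomial margin together.
\item For general pairwise models, treewidth limits separable search much as
it limits dynamic programming.
\end{itemize}

The difficulty comes from supervision. An ordinary optimization algorithm
may rely on all its earlier comparisons having been answered correctly. A
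search trained from true outputs is corrected only when it is about to lose
the true output. It can therefore arrive, without incurring any cost, at a
choice between two large families of candidates. In a dynamic program the
two families differ by one fixed exchange of parts, which a linear function
can judge. For cuts and matchings, some such choice hides a switch.

These are worst-case statements about the derived classification problems.
They do not show that every run of \searn\ fails. A run may avoid the
bottleneck state, or succeed despite inseparable training data. The
statements also concern features fixed in advance. A base learner that fits
the global model itself and then solves its $\arg\max$ problem lies outside
them.

Several questions remain. Our bounds restrict the margin and leave the
dimension free, so it is open whether polynomially many features can
separate the decisions with an exponentially small margin. The exponent for
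matchings may be improvable. Finally, we do not know whether there are
shallow separable search spaces for directed spanning trees, used in
dependency parsing, or for associative models on planar grids, used in image
segmentation.

\end{document}
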